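# Messages: the Sender and the Receiver

Claude

*Autonomous unpublished manuscript*

## Abstract

A layer of a graph neural network is *targeted* if the message along an edge may depend on both endpoints, and *untargeted* if it depends only on the sender. Grohe and Rosenbluth proved that fixed targeted networks compute more numerical functions than untargeted ones. To our knowledge, it has remained open whether they solve more *classification* tasks.

We show that they do, both for nodes and for graphs. One small targeted layer detects whether a vertex has a neighbor of the same degree. No fixed untargeted network can do this, or even decide whether such a vertex exists. This holds with sum, mean and max aggregation, global readouts, arbitrary real weights, and all activations definable in an o-minimal structure, including ReLU, sigmoid and GELU.

We also determine the cost of giving up targeted messages, up to a logarithmic factor. On $n$-vertex graphs, ReLU networks of constant depth and polynomial width need messages of dimension $\Omega(n/\log n)$, and dimension $O(n)$ is enough. The same cost arises when $k$ targeted layers are reduced to $k-1$. All lower bounds allow exact real arithmetic.

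## 1 Introduction

Much of the theory of graph neural networks (GNNs) compares variants of message passing by what a single network can compute on graphs of all sizes. This is known as *uniform expressivity* (Barceló et al., 2020). One of the most basic design choices is whether a message may depend on its receiver. In architectures such as GIN (Xu et al., 2019), a vertex computes one message for all its neighbors. In the framework of Gilmer et al. (2017), the message is a function of the states of both endpoints. We call these messages *untargeted* and *targeted*; they are also known as 1-sided and 2-sided. The first kind costs one MLP evaluation per vertex, and the second costs one per edge.

For instance, suppose that a user of a social network should be flagged if some friend has exactly as many friends as they do. With targeted messages, the two numbers are compared on every edge. With untargeted messages, the degrees of the friends are aggregated before any comparison takes place. It is not obvious that this is a real obstacle, because later layers can send information back and forth.

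The Weisfeiler–Leman test does not see the difference, as both variants distinguish the same pairs of graphs (Morris et al., 2019; Xu et al., 2019). Grohe (2023) asked whether their expressivity differs nevertheless. Grohe and Rosenbluth (2024) gave two answers. If networks of bounded depth may grow polynomially with the graph, the two variants solve the same classification tasks. If the network is fixed, there is a numerical function that a targeted network computes and untargeted networks cannot approximate.

This leaves out fixed networks on classification tasks, the usual setting for logical characterizations of GNNs. A numerical separation does not settle this case: a network may be unable to reproduce a number and still get every yes/no answer right. It also leaves out how large the polynomial overhead must be.

Counting transmitted bits cannot answer these questions in general. It is available for special models, such as ReLU networks with rational weights and sum aggregation. With real weights and analytic activations, however, a single real number can encode the whole multiset of neighboring degrees (Amir et al., 2023).

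Recently, Kozachinskiy, Opazo and Urrutia (2026) overcame a similar difficulty for sequence models. They studied *indexing*, where one is given bits $\sigma_1,\ldots,\sigma_m$ and an index $i$, and must return $\sigma_i$. They observed that in several causal architectures the bits reach the index only through a *fingerprint* of a few real numbers. They then regarded the fingerprint as the parameter vector of a concept class, and the index as its input. Solving indexing forces this class to have VC dimension at least $m$, whatever the precision. In this paper, we find such fingerprints in undirected graphs, where there is no causal order and information crosses a cut in both directions.

**Our results.** In *node degree matching*, the network must select the vertices that have a neighbor of the same degree. In *graph degree matching*, it must decide whether there is such a vertex. Graphs are unlabeled. We call a network *tame* if its functions are definable in an o-minimal structure, which covers the usual activations and normalizations.

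- A ReLU network with one targeted layer solves node degree matching. No tame untargeted network does (Theorem 7).

- The same separation holds for graph degree matching (Theorem 10). This is the harder result, because the network now has to produce only one bit per graph.

- For every $k$, some task is solved by a fixed ReLU network with $k$ targeted layers, but requires message dimension $\Omega(n/\log n)$ from ReLU networks of constant depth and polynomial width with fewer targeted layers. Conversely, dimension $O(n)$ suffices to remove all targeted layers from any fixed ReLU network with rational weights and sum and max aggregation (Theorem 11).

The bottleneck behind these results is a *dense* cut. If two sets of vertices are completely joined, an untargeted layer delivers the same aggregate of one set to every vertex of the other. These aggregates form the fingerprint, and the degree of a vertex plays the role of the index.

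For graph classification we need two more steps. We allow fractional numbers of vertices, and turn a no-instance into a yes-instance with exactly the same fingerprint. A volume argument then produces an error on an actual graph.

| Network | Node degree matching | Graph degree matching |
|---|---|---|
| Targeted, ReLU, fixed | 2 layers | 3 layers |
| Untargeted, tame, fixed | impossible | impossible |
| Untargeted, ReLU, depth $O(1)$, width $n^{O(1)}$ | $d=\Omega(n/\log n)$ needed, $d=O(n)$ enough | $d=O(n)$ enough |

*Table 1: Resources for degree matching on $n$-vertex graphs. Here $d$ is the message dimension.*

### 1.1 Further related work

Uniform separations on numerical functions are also known between aggregation functions (Rosenbluth et al., 2023), and between self-attention and virtual nodes (Rosenbluth et al., 2024). Kuusisto and Lutz (2026) survey the logical side of the subject. Some assumption like tameness is necessary for our results. With arbitrary continuous functions, untargeted networks solve every node task that is invariant under a bounded number of rounds of color refinement (Soeteman et al., 2026, Theorem 3.3), and degree matching is such a task.

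Lower bounds on the width of GNNs have been obtained from communication arguments that bound the number of bits per coordinate (Loukas, 2020; Marcoccia, 2026). Lookup tasks on complete bipartite graphs were used by Brody et al. (2022) to compare single attention layers.

The use of VC dimension against real-weight circuits goes back at least to Koiran (1996). It was brought to transformers by Kozachinskiy et al. (2025). We credit the other tools where we use them.

## 2 Preliminaries

### 2.1 Tame functions and VC dimension

**Definition 1.** An *o-minimal structure* is a family of subsets of the spaces $\mathbb R^r$, $r\ge1$, with the following properties. It contains all semialgebraic sets. It is closed under Boolean operations, Cartesian products and coordinate projections. Its subsets of $\mathbb R$ are finite unions of points and intervals.

We fix an arbitrary such structure and call its members *tame*. A function is tame if its graph is. Everything defined from tame sets by a first-order formula over the reals is again tame.

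By Wilkie (1999), one such structure contains both the exponential and the Gaussian error function. In it, all MLPs with real weights built from ReLU, sigmoid, tanh, SiLU, GELU, softmax and LayerNorm are tame.

**Theorem 2** (van den Dries, 1998, Chapters 3, 6 and 7).

a) *If $E\subseteq\mathbb R^p\times\mathbb R$ is tame, there is $c\ge 1$ such that every fiber $\{x:(y,x)\in E\}$ is a union of at most $c$ points and intervals.*

b) *If $E\subseteq\mathbb R^p\times\mathbb R^q$ is tame, there is a tame function $f$, defined on the projection of $E$ to $\mathbb R^p$, with $(y,f(y))\in E$ for every $y$ in this projection.*

c) *If $Y\subseteq\mathbb R^r$ and $f\colon Y\to\mathbb R^q$ are tame, then $f$ is $C^1$ on some open set $Y'\subseteq Y$ such that $Y\setminus Y'$ has volume zero.*

A *concept class* is a $\{0,1\}$-valued function $C(x,\theta)$ of an input $x$ and a parameter vector $\theta$. Its *VC dimension* is the largest number of inputs on which every bit pattern is realized by some $\theta$. A union of $c$ intervals cannot realize the pattern $1010\ldots1$ on $2c+1$ increasing points. Hence, by item a), every tame concept class with one real input has finite VC dimension.

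### 2.2 Layers and tasks

Graphs are finite, simple, undirected and unlabeled. We write $V$ for the vertex set and $N(v)$ for the neighborhood of $v$. For a finite multiset $X$ of vectors in $\mathbb R^d$, let $\operatorname{agg}X\in\mathbb R^{3d}$ consist of its sum, its mean and its coordinatewise maximum. We set $\operatorname{agg}\emptyset=0$.

**Definition 3.** An **untargeted layer** of message dimension $d$ is given by two $\mathbb R^d$-valued functions $\mathrm{msg},\mathrm{pool}$ and a function $\mathrm{upd}$. It transforms the states $h(v)$ into

$$h'(v)=\mathrm{upd}\Big(h(v),\ \operatorname{agg}\{\!\{\mathrm{msg}(h(u)):u\in N(v)\}\!\},\ \operatorname{agg}\{\!\{\mathrm{pool}(h(u)):u\in V\}\!\}\Big).$$

The last argument is called the *readout*. In a **targeted layer**, $\mathrm{msg}(h(u))$ is replaced by $\mathrm{msg}(h(v),h(u))$.

A *network* is a sequence of $L$ layers applied to the initial states $h(v)=0$. Intermediate states are real vectors of any dimension, and final states are real numbers. A network is *untargeted* if all its layers are, and *tame* if all its functions are. Minima, standard deviations and softmax averages with sender-only scores are tame functions of suitable sums and maxima, so they are covered too.

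In a *ReLU network*, all functions are ReLU MLPs with real weights. Its *width* $w$ is the largest dimension of an input, hidden or output layer of these MLPs. Its *depth* $D$ is their total number of affine maps. In particular, $d\le w$ and $L\le D$.

**Definition 4.** A network *selects* the vertices whose final state is positive. It solves a node classification task if, on every graph, it selects exactly the required vertices. It solves a graph classification task if it selects all vertices of every yes-instance and no vertex of any no-instance.

The usual graph classifier, applied to a final readout, is the special case where the last $\mathrm{upd}$ ignores its first two arguments. We require no margin.

## 3 Node Classification and Indexing

**Definition 5.** A **hub graph** is obtained from a complete bipartite graph with sides $A$ and $B$ of the same size $R\ge1$ by attaching at least one leaf to every vertex. The original vertices are called *hubs*, and the *index* of a hub is its number of leaves. The *histogram* $\mu=(\mu_A,\mu_B)$ gives the number $\mu_P(x)$ of hubs of index $x$ on side $P$.

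A hub of index $x$ has degree $R+x\ge2$. So it has a neighbor of the same degree if and only if the index $x$ occurs on the other side. A leaf never has one.

A *real histogram* is any pair of nonzero, nonnegative, finitely supported real functions on $\{1,2,\ldots\}$. We now show that an untargeted network sees a histogram only through a fingerprint of fixed dimension.

**Proposition 6.** *For every tame untargeted network there are $q\in\mathbb N$ and tame functions*

$$\rho_A,\rho_B\colon\mathbb R\times\mathbb R^{4q}\to\mathbb R^q,\qquad \mathrm{out}\colon\mathbb R\times\mathbb R^{4q}\to\mathbb R,$$

*where the first coordinate of each $\rho_P$ is the constant $1$, such that the following holds.*

a) *For every real histogram $\mu$, the system*

$$S_P=\sum_x\mu_P(x)\,\rho_P(x,\theta),\qquad M_P=\max_{x:\,\mu_P(x)>0}\rho_P(x,\theta),\qquad P\in\{A,B\},\tag{1}$$

*has exactly one solution $\theta=(S_A,S_B,M_A,M_B)\in\mathbb R^{4q}$. We call it the fingerprint $\theta(\mu)$.*

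b) *In a hub graph with histogram $\mu$, a hub of index $x$ on side $A$ has final state $\mathrm{out}(x,\theta(\mu))$.*

*Proof.* Consider a hub graph. By symmetry, all leaves of a hub have the same state after every layer. Define the *record* of a hub of index $x$ as a vector with levels $0,\ldots,L$. Level $0$ is $(1,x)$. Level $\ell\ge1$ consists of four vectors computed in layer $\ell$:

- the $\mathrm{msg}$ vector of the hub;
- the $\mathrm{pool}$ vector of the hub;
- the $\mathrm{pool}$ vector of one of its leaves;
- $x$ times the previous vector.

Thus $q=2+4dL$. Let $S_P$ and $M_P$ be the sum and the maximum of the records on side $P$, and let $\theta=(S_A,S_B,M_A,M_B)$.

We claim that, for each side, the states of a hub and of its leaves after layer $\ell$ are given by fixed tame functions of $x$ and of levels $0,\ldots,\ell$ of $\theta$. For $\ell=0$ the states are constant. For the inductive step, we inspect the aggregates of layer $\ell$.

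A leaf receives only the message of its hub. A hub on side $A$ receives $x$ copies of the message $a$ of its leaves, and the messages of all of $B$. The sum of these is $xa$ plus a block of $S_B$. Their number is $x$ plus the first coordinate of $S_B$, which gives the mean. Their maximum is the maximum of $a$ and a block of $M_B$. Side $B$ is symmetric. Finally, the sum and the maximum in the readout are sums and maxima of blocks of $\theta$, and $|V|$ is the sum of the level-$0$ coordinates of $S_A$ and $S_B$. Applying $\mathrm{upd}$ proves the claim.

Let division by zero return zero, so that these formulas make sense for all real $x$ and $\theta$. They define the record $\rho_P(x,\theta)$ and the final state $\mathrm{out}(x,\theta)$.

Level $\ell\ge1$ of a record is computed from $x$ and the states after layer $\ell-1$. Hence level $\ell$ of $\rho_P(x,\theta)$ depends only on $x$ and the levels of $\theta$ below $\ell$. So (1) determines $\theta$ level by level, which proves a). In a hub graph, the actual sums and maxima of the records satisfy (1), which proves b). ∎

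**Theorem 7.**

a) *A ReLU network with two layers, one of them targeted, solves node degree matching.*

b) *No tame untargeted network solves node degree matching, even on hub graphs.*

*Proof.*

a) The first layer sums the constant message $1$ and obtains $\deg v$. The second outputs

$$\sum_{u\in N(v)}\mathrm{ReLU}\big(1-|\deg u-\deg v|\big),$$

which is the number of neighbors of the same degree.

b) Assume that such a network exists, and let $C(x,\theta)=1$ if and only if $\mathrm{out}(x,\theta)>0$. This concept class is tame, so its VC dimension is finite.

Take any $m$ and any $\sigma\in\{0,1\}^m$. Let $\mu^\sigma$ be the histogram of the following hub graph. The hubs of $A$ have indices $1,\ldots,m$. The $j$-th hub of $B$ has index $j$ if $\sigma_j=1$, and index $m+1$ otherwise. The hub of index $i$ in $A$ must be selected exactly when $\sigma_i=1$. By Proposition 6,

$$C\big(i,\theta(\mu^\sigma)\big)=\sigma_i,\qquad i=1,\ldots,m.$$

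So the VC dimension is at least $m$ for every $m$, a contradiction. ∎

The fingerprint $\theta(\mu^\sigma)$ depends on both sides of the graph. What matters is that it does not depend on $i$, because all indices are present at once. This takes the place of causality.

## 4 Graph Classification: One Bit Is Still Too Hard

The last proof used $m$ outputs on the same graph. A graph classifier gives only one, so we use the bound on the number of intervals in another way. It will provide an index that can be inserted on both sides without changing the fingerprint.

The insertion produces real histograms, about which the correctness of the network says nothing directly. Two lemmas bring us back to graphs. The first is a simple case of Davenport's lattice-point principle; see Barroero and Widmer (2014) for its general o-minimal form.

**Lemma 8.** *Let $E\subseteq[1,\infty)\times\mathbb R^r$ be tame, with fibers $E_T\subseteq[0,3T]^r$. There is a constant $K$ such that $\operatorname{vol}(E_T)\le KT^{r-1}$ whenever $E_T$ contains no integer point.*

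*Proof.* By Theorem 2a), there is $c$ such that every line parallel to the last axis meets every $E_T$ in at most $c$ points and intervals. If such a section contains no closed interval of length $1$, its total length is at most $c$. Every closed interval of length $1$ contains an integer, so this proves the case $r=1$.

For $r>1$, let $E'_T\subseteq[0,3T]^{r-1}$ consist of the points over which the section contains a closed interval of length $1$. These sets form a tame family. If $E_T$ has no integer point, then neither does $E'_T$. By induction,

$$\operatorname{vol}(E_T)\le 3T\cdot\operatorname{vol}(E'_T)+c\,(3T)^{r-1}=O(T^{r-1}).\qquad∎$$

The second lemma says that disjoint segments starting in a large set sweep out a large volume. Its proof borrows a Jacobian argument from work on the Kakeya problem (Katz and Rogers, 2018).

**Lemma 9.** *For every $r$ there is $\gamma>0$ with the following property. Let $Y\subseteq\mathbb R^r$ be open, let $g\colon Y\to\mathbb R^r$ be $C^1$, and let $b>0$. If $\Phi(y,\tau)=(y-\tau g(y),\tau)$ is injective on $Y\times(0,b)$, then the image of this set has volume at least $\gamma\, b\operatorname{vol}(Y)$.*

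*Proof.* On the finite-dimensional space of polynomials of degree at most $r$, the expression $\int_0^1|f|$ is a norm. Hence $\int_0^1|f|\ge\gamma|f(0)|$ for some $\gamma>0$. Rescaling gives $\int_0^b|f|\ge\gamma b|f(0)|$.

The Jacobian determinant of $\Phi$ is $\det(I-\tau g'(y))$. For fixed $y$, this is a polynomial in $\tau$ of degree at most $r$ with value $1$ at $\tau=0$. By the area formula for injective $C^1$ maps, the image has volume

$$\int_Y\int_0^b|\det(I-\tau g'(y))|\,d\tau\,dy\ \ge\ \gamma\, b\operatorname{vol}(Y).\qquad∎$$

**Theorem 10.**

a) *A ReLU network with three layers, one of them targeted, solves graph degree matching.*

b) *No tame untargeted network solves graph degree matching, even on hub graphs.*

*Proof.*

a) Add to the network of Theorem 7a) a layer that returns the readout sum of the states.

b) Assume that such a network exists, and apply Proposition 6. Call a real histogram $\mu$ *accepted* if $\mathrm{out}(1,\theta(\mu))>0$. The histogram of a hub graph with $\mu_A(1)>0$ is then accepted if and only if some index occurs on both sides.

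*Step 1: an index that the fingerprint can absorb.* For $P\in\{A,B\}$, $\theta\in\mathbb R^{4q}$ and a $q\times q$ matrix $G$, let

$$X_P(\theta,G)=\big\{x\in\mathbb R:\ \rho_P(x,\theta)\in G[-1,1]^q\ \text{ and }\ \rho_P(x,\theta)\le M_P\big\}.$$

Here $M_P$ is the corresponding block of $\theta$, and the inequality is coordinatewise. These sets form two tame concept classes with parameters $(\theta,G)$. By Theorem 2a), each set is a union of at most $c$ points and intervals, where $c\ge1$ depends only on the network. Put $m=2c$ and

$$I_A=\{1,4,\ldots,3m-2\},\qquad I_B=\{2,5,\ldots,3m-1\},\qquad J=\{3,6,\ldots,3m-3\}.$$

A *substitution* for $\theta$ consists of an index $z\in J$ and vectors $\lambda_P\in[-1,1]^{I_P}$ such that, for both $P$,

$$\rho_P(z,\theta)=\sum_{x\in I_P}\lambda_P(x)\,\rho_P(x,\theta)\qquad\text{and}\qquad\rho_P(z,\theta)\le M_P.\tag{2}$$

We claim that $\theta=\theta(\mu)$ has a substitution whenever $\mu_A$ has support $I_A$ and $\mu_B$ has support $I_B$.

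Among the vectors $\rho_P(x,\theta)$, $x\in I_P$, choose a basis of their span whose parallelepiped has the largest volume. By Cramer's rule, each of these vectors is a combination of the basis with coefficients in $[-1,1]$. (This is a barycentric spanner; see Awerbuch and Kleinberg, 2008.) Let $G_P$ have the basis as its columns, padded with zero columns. Together with (1), this gives $I_P\subseteq X_P(\theta,G_P)$.

The elements of $J$ lie in distinct gaps between consecutive elements of $I_P$. If $X_P(\theta,G_P)$ missed $c$ of them, it would have at least $c+1$ connected components. So it misses at most $c-1$. As $|J|=2c-1>2(c-1)$, some $z\in J$ lies in both $X_A(\theta,G_A)$ and $X_B(\theta,G_B)$. This proves the claim.

By Theorem 2b), we can fix a tame function that chooses a substitution for every $\theta$ that has one. It will be important that this choice depends only on $\theta$.

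*Step 2: inserting the index.* Let $\mu$ have supports $I_A$ and $I_B$, with all nonzero values at least $T>0$. Let $(z,\lambda_A,\lambda_B)$ be the substitution chosen for $\theta(\mu)$. For $0<\tau<T/2$, define $\mu^\tau$ by

$$\mu^\tau_P(z)=\tau,\qquad \mu^\tau_P(x)=\mu_P(x)-\tau\lambda_P(x)\quad(x\in I_P),$$

and by zero elsewhere. The support of $\mu_P^\tau$ is $I_P\cup\{z\}$. By (2), the vector $\theta(\mu)$ also solves system (1) for $\mu^\tau$. The solution is unique, so

$$\theta(\mu^\tau)=\theta(\mu).\tag{3}$$

In particular, $\mu^\tau$ is accepted if and only if $\mu$ is. Both histograms also have the same total mass on each side, since this mass is the first coordinate of $S_P$.

*Step 3: errors on real histograms are rare.* Let $r=2(m-1)$ and $T\ge1$. For $y\in[0,3T]^r$, $\tau\in[0,T/2)$ and $z\in J$, define a real histogram $\mu[y,\tau,z]$ as follows.

- The coordinates of $y$ are the masses of $I_A\setminus\{1\}$ on side $A$ and of $I_B\setminus\{2\}$ on side $B$.
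- The index $z$ has mass $\tau$ on both sides.
- The index $1$ on side $A$ and the index $2$ on side $B$ get the masses that bring each side's total to $4mT$.

The last two masses are at least $4mT-3(m-1)T-T/2\ge T$. When $\tau=0$, we write simply $\mu[y]$. Consider the sets

$$E^0_T=\{y\in[0,3T]^r:\ \mu[y]\text{ is accepted}\},$$

$$E^z_T=\{(y,\tau)\in[0,3T]^r\times(0,T/2):\ \mu[y,\tau,z]\text{ is not accepted}\}.$$

Since $m$ is fixed, system (1) is a first-order condition on $T$, $y$, $\tau$ and $\theta$. So these sets form tame families with parameter $T$.

From now on, let $T$ be an integer. If $y$ and $\tau$ are integral, then $\mu[y,\tau,z]$ is the histogram of a hub graph, which is a yes-instance exactly when $\tau>0$. The network is correct on it, so none of the above sets contains an integer point. Lemma 8 gives

$$\operatorname{vol}(E^0_T)=O(T^{r-1}),\qquad\operatorname{vol}(E^z_T)=O(T^{r})\quad\text{for all }z\in J.\tag{4}$$

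*Step 4: insertions produce too many errors.* Let $T$ be large. By (4), at least half of the cube $[T,2T]^r$ lies outside $E^0_T$. Steps 1 and 2 apply to $\mu[y]$ for every $y$ in this cube. Hence there are $z\in J$ and a tame set $Y\subseteq[T,2T]^r\setminus E^0_T$ of volume at least $T^r/(2m)$ such that, for all $y\in Y$, the substitution chosen for $\theta(\mu[y])$ has index $z$.

Let $g(y)\in[-1,1]^r$ list the coefficients of this substitution on $I_A\setminus\{1\}$ and $I_B\setminus\{2\}$. The function $g$ is tame. By Theorem 2c), after removing a set of volume zero we may assume that $Y$ is open and $g$ is $C^1$.

Define $\Phi(y,\tau)=(y-\tau g(y),\tau)$ on $Y\times(0,T/2)$. We have $y-\tau g(y)\in[0,3T]^r$, and an insertion preserves the total masses. Therefore

$$\mu[y]^\tau=\mu[\,y-\tau g(y),\,\tau,\,z\,].$$

The histogram $\mu[y]$ is not accepted, so by (3) this one is not accepted either. Thus $\Phi$ maps into $E^z_T$.

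Moreover, $\Phi$ is injective. Indeed, $\Phi(y,\tau)$ determines $\tau$ and the histogram $\mu[y]^\tau$. By (3), it determines $\theta(\mu[y])$, and hence $g(y)$. It then determines $y$.

By Lemma 9, $\operatorname{vol}(E^z_T)\ge\gamma\,T^{r+1}/(4m)$. For large $T$, this contradicts (4). ∎

## 5 Growing Networks: Every Targeted Layer Counts

We now let the network depend on the number $n$ of vertices. In *$k$-step degree matching*, a vertex $v$ must be selected if there is a walk $v=v_0,v_1,\ldots,v_k$ with

$$\deg v_j=\deg v_{j-1}+j-1,\qquad j=1,\ldots,k.$$

For $k=1$ this is node degree matching.

**Theorem 11.** *Fix $k\ge1$.*

a) *A fixed ReLU network with integer weights, sum aggregation, and $k+1$ layers, $k$ of them targeted, solves $k$-step degree matching.*

b) *Suppose that a ReLU network with at most $k-1$ targeted layers solves $k$-step degree matching on all $n$-vertex graphs. If it has $L$ layers, message dimension $d$, depth $D$ and width $w$, then*

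$$d\,L\,D\log(nw)=\Omega(n).$$

c) *Fix a ReLU network with rational weights that uses only sums and maxima. For every $n\ge2$, there is an untargeted ReLU network with the same number of layers, message dimension $O(n)$, depth $O(1)$ and width $n^{O(1)}$ that computes the same states on all $n$-vertex graphs.*

*Proof.*

a) The first layer computes the degrees. Put $b_k(v)=1$. For $j=k,\ldots,1$, one targeted layer computes

$$b_{j-1}(v)=\min\Big\{1,\ \sum_{u\in N(v)}\mathrm{ReLU}\big(b_j(u)-|\deg u-\deg v-j+1|\big)\Big\}.$$

By induction, $b_j(v)$ indicates whether steps $j+1,\ldots,k$ can be made from $v$. The output is $b_0(v)$.

b) We embed indexing in a graph, find a fingerprint, and count the patterns that it can produce.

*The graph.* Let $m$ be the largest integer with $(k+1)(3m+k^2(m+1))\le n$, so that $m=\Omega(n)$. For $j=0,\ldots,k$, take a block $A_j=\{a_{j,1},\ldots,a_{j,m}\}$ and an ordered set $W_j$ of $2m+k^2(m+1)$ padding vertices. Join consecutive blocks completely. Then join $a_{j,i}$ to an initial segment of $W_j$ so that its degree becomes

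$$\Delta(j,i)=2m+k^2i+\binom j2.$$

Given $\sigma\in\{0,1\}^m$, delete the padding edges of $a_{k,i}$ whenever $\sigma_i=0$. Add isolated vertices to reach $n$ vertices in total.

In a valid walk from $a_{0,i}$, the vertex $v_j$ has degree $\Delta(j,i)>2m$. Padding vertices, and the vertices $a_{k,i'}$ with $\sigma_{i'}=0$, have degree at most $m$. So if $v_{j-1}=a_{j-1,i}$, then $v_j$ lies in $A_j$ or, when $j\ge2$, in $A_{j-2}$. The second case is impossible, because

$$\Delta(j,i)-\Delta(j-2,i')=k^2(i-i')+2j-3\qquad\text{and}\qquad 0<2j-3<k^2.$$

Hence $v_j=a_{j,i}$ for all $j$. It follows that $a_{0,i}$ must be selected if and only if $\sigma_i=1$.

*The fingerprint.* Let $j(\ell)$ be $k-1$ minus the number of targeted layers among the first $\ell$ layers. By assumption, $j(\ell)\ge0$. Put

$$U_\ell=\bigcup_{j\le j(\ell)}(A_j\cup W_j).$$

No edge incident to $U_0$ depends on $\sigma$. Let $\theta(\sigma)$ list the readouts of all layers and, for every untargeted layer $\ell$, the sum and the maximum of the messages sent by $A_{j(\ell)+1}$. It has $p\le5dL$ coordinates.

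The states of $U_\ell$ after layer $\ell$ are computed from $\theta(\sigma)$ and the previous states of $U_{\ell-1}$ by formulas that do not depend on $\sigma$. Indeed, if layer $\ell$ is targeted, all neighbors of $U_\ell$ lie in $U_{\ell-1}$. If it is untargeted, then $U_\ell=U_{\ell-1}$, and the neighbors outside this set form the block $A_{j(\ell)+1}$. Each vertex of $U_\ell$ is adjacent to all of this block or to none of it, so its sum and maximum are enough. In both cases, a mean is a sum multiplied by a fixed constant.

Since $A_0\subseteq U_L$, we obtain a fixed circuit with input $\theta\in\mathbb R^p$ and $m$ outputs, whose pattern of positive outputs on $\theta(\sigma)$ is $\sigma$. The circuit consists of affine maps and at most $D$ rounds of ReLU and max gates.

*The count.* We count layer by layer, as in Bartlett et al. (1998). In each round, the choices made by all gates are determined by at most $H=n^3w$ tests of the form $f>0$: one for each ReLU gate, and one for each ordered pair of arguments of a max gate.

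On a set of inputs $\theta$ that agree on all earlier tests, these $f$ are affine in $\theta$. Tests on $H$ affine functions of $p$ variables have at most $\sum_{i\le p}\binom Hi\le(H+1)^p$ joint outcomes. Treating the $m$ outputs as one more round, we get

$$2^m\le(H+1)^{p(D+1)}.$$

Thus $m\le5dL(D+1)\log_2(n^3w+1)$, as required.

c) We let every vertex recover the multiset of its neighbors' states from power sums. This encoding is familiar from Deep Sets (Zaheer et al., 2017) and, modulo a prime, from streaming algorithms (Eppstein and Goodrich, 2011).

By induction on the layers, all coordinates of states and messages on $n$-vertex graphs are integer multiples of one fixed rational number, and have absolute value $n^{O(1)}$. So the possible states can be numbered $1,\ldots,Z$ with $Z=n^{O(1)}$. Any function on a set of $n^{O(1)}$ points is computed by a ReLU MLP with one hidden layer of width $n^{O(1)}$: project the points injectively to a line and interpolate. We call this a lookup.

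Choose a prime $\pi$ with $\max(Z,n)<\pi\le2\max(Z,n)$. To simulate a targeted layer, a vertex $u$ in state number $z_u$ sends $(z_u^j\bmod\pi)_{j=1}^n$, computed by a lookup. A vertex $v$ receives integers $s_1,\ldots,s_n\in[0,n\pi]$ with $s_j\equiv\sum_{u\in N(v)}z_u^j\pmod\pi$. Further lookups give the bits of these integers and of $z_v$.

The polynomial $F(X)=\prod_{u\in N(v)}(1-z_uX)$ has degree less than $n$, and over $\mathbb F_\pi$ it satisfies

$$F(X)\equiv\sum_{t=0}^n\frac1{t!}\Big(-\sum_{j=1}^n\frac{s_jX^j}{j}\Big)^t\pmod{X^{n+1}}.\tag{5}$$

This is the power series identity $F=\exp(\log F)$, truncated and reduced modulo $\pi$. The reduction is valid because $\pi>n$.

Iterated addition, iterated multiplication, comparison and division with remainder of integers have threshold circuits of constant depth and polynomial size (Hesse et al., 2002). So does the right-hand side of (5). Indeed, the coefficients of a power of a polynomial with nonnegative integer coefficients can be read from the same power of its value at $X=2^b$, for a suitable $b=n^{O(1)}$.

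The number of neighbors of $v$ in state $z$ is the multiplicity of the root $z^{-1}$ of $F$. This is the lowest degree of a nonzero term of $F(X+z^{-1})$, whose coefficients are fixed linear combinations of those of $F$. We compute these numbers for all $z\le Z$ in parallel. From them and $z_v$, table lookups, products, iterated addition and comparisons give the sum and the maximum of the targeted messages.

A threshold gate testing $y\ge1$ for an integer $y$ equals $\mathrm{ReLU}(y)-\mathrm{ReLU}(y-1)$. So the whole computation is a ReLU MLP of constant depth and polynomial width. We finish by applying the original $\mathrm{upd}$, with the readout unchanged. ∎

Item b) also limits what additional layers can achieve. If every layer has constant size, then $d,w=O(1)$ and $D=O(L)$. In that case, making up for a single missing targeted layer takes $\Omega(\sqrt{n/\log n})$ untargeted ones.

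## 6 Conclusion

Targeted messages make fixed GNNs strictly stronger as classifiers of both nodes and graphs. No tame activation, global readout or amount of numerical precision closes the gap. For ReLU networks, the number of targeted layers gives a strict hierarchy, and at constant depth and polynomial width one such layer can be worth a nearly linear factor in message dimension.

Our bounds on the dimension differ by a factor of $\log n$. The hierarchy is proved only for ReLU networks, and our lower bound for graph classification gives no rate. Removing these three restrictions remains open.
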